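# Tight space bounds for hybrid frequency moments at small error

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hybrid frequency moment of an $n\times n$ matrix is $F_{p,q}(A)=\sum_j(\sum_i|A_{i,j}|^p)^q$. We study the space needed to estimate it in one pass over a stream of increments and decrements, with relative error $\epsilon\ge 1/n$ and failure probability $\delta$. The exponents $p\in[0,2]$ and $q\ge0$ are fixed, and entries are bounded by $n^c$ for a constant $c\ge3$. Let $w=\log n$ if $pq>0$, and $w=\log n\log\log n$ if $pq=0$.

For $q>1$ we give an algorithm that uses $O(n^{1-1/q}(\epsilon^{-2}+\epsilon^{-2/q}\log n)\,w\log(1/\delta))$ bits. We prove that $\Omega(n^{1-1/q}\epsilon^{-2}w\log(1/\delta))$ bits are necessary when $1/n\le\delta\le1/4$ and $\epsilon$ lies between $n^{-1/2+\Omega(1)}$ and a small constant. The bounds agree up to a constant factor if also $\epsilon\le(\log n)^{-q/(2q-2)}$. For $q\le1$ the space is $\Theta(\epsilon^{-2}w\log(1/\delta))$ in the same range, without this last condition.

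## 1 Introduction

Many data streams describe a matrix. A router, for example, sees the traffic $A_{i,j}$ from each source $i$ to each destination $j$, and has far too little memory to store it. Useful statistics are obtained by aggregating each column and then aggregating the results. The *hybrid frequency moments* are

$$F_{p,q}(A)=\sum_{j=1}^n f_j^{\,q},\qquad\text{where } f_j=\sum_{i=1}^n|A_{i,j}|^p \text{ and } 0^0=0 .$$

For instance, $F_{0,2}$ is large when a few destinations are contacted by many distinct sources. We determine the space complexity of these moments up to a constant factor over a wide range of accuracies.

**Data stream model.** The matrix starts at zero, and a record $(i,j,\Delta)$ adds the integer $\Delta$ to $A_{i,j}$. Updates and entries are at most $M\le n^{O(1)}$ in absolute value. An $(\epsilon,\delta)$-estimator makes one pass and returns a value in $(1\pm\epsilon)F_{p,q}$ with probability at least $1-\delta$.

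Space is the number of bits retained between updates. Our upper bounds include random seeds, and our lower bounds hold even if random bits are free. Throughout, $n$ is large, $1/n\le\epsilon\le1/2$ and $\delta\le1/4$. Constants may depend on $p$, $q$ and the exponent in the bound on $M$. We write $\log$ for $\log_2$ and set

$$N=\begin{cases}n^{1-1/q}&q>1\\ 1&q\le1,\end{cases}\qquad\quad w=\begin{cases}\log n&pq>0\\ \log n\log\log n&pq=0.\end{cases}$$

**Prior work.** Cormode and Muthukrishnan [6] estimated $F_{0,2}$ in space $\sqrt n\,(\epsilon^{-1}\log n)^{O(1)}$. Ganguly, Bansal and Dube [8] introduced bilinear stable sketches for $q\le1$, with space $\epsilon^{-4}$ times logarithmic factors. For $p\in(0,2]$ and $q\in(1,2]$ they obtained space $O(n^{1-1/q}\epsilon^{-3}\log^2n\log(n/\epsilon))$. Jayram and Woodruff [12] proved an $\Omega(n^{1-1/q})$ lower bound for $p\in\{0,1\}$. Andoni, Krauthgamer and Onak [3] gave algorithms for all positive exponents that are optimal up to $(\epsilon^{-1}\log n)^{O(1)}$.

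For $pq>0$ and $q\le1$, it is now known that $O(\epsilon^{-2})$ bilinear sketches suffice when their random coefficients are free; see Pettie and Wang [18].

More is known for the moments $F_k$ of a vector.

- For $0<k\le2$, tight bounds appear in [13, 14].
- For $k=0$, an algorithm is given in [15]. Woodruff and Yang [20] showed that a doubly logarithmic factor is unavoidable.
- For $k>2$, Ganguly [7] uses $O(n^{1-2/k}(\epsilon^{-2}+\epsilon^{-4/k}\log n))$ words. Li and Woodruff [17] proved that $\Omega(n^{1-2/k}\epsilon^{-2}\log M)$ bits are needed when $\epsilon\ge n^{-1/k}$. They also used their method to improve the dependence on $\epsilon$ in lower bounds for hybrid moments.

Placing a vector in one row transfers these lower bounds with $k=pq$. For $q>1$, this gives the right power of $n$ only when $p=2$. We know of no earlier bounds for $q>1$ that determine the space for $F_{p,q}$ up to a constant factor.

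**Contributions.** Let $p\in[0,2]$. Our main results concern $q>1$. Theorem 2 gives an $(\epsilon,\delta)$-estimator with space

$$O\big(n^{1-1/q}(\epsilon^{-2}+\epsilon^{-2/q}\log n)\,w\log(1/\delta)\big).$$

Theorem 3 gives the lower bound $\Omega(N\epsilon^{-2}w\log(1/\delta))$. It holds for $M\ge n^3$, $\delta\ge1/n$ and $n^{-1/2+\gamma}\le\epsilon\le\epsilon_0$, where $\gamma>0$ is any constant and $\epsilon_0$ is a small constant. Within this range the two bounds match once $\epsilon\le(\log n)^{-q/(2q-2)}$. In particular, for $M=n^3$ and constant $\delta$, the space complexity of $F_{0,2}$ is

$$\Theta(\sqrt n\,\epsilon^{-2}\log n\log\log n)\qquad\text{for } n^{-1/2+\gamma}\le\epsilon\le1/\log n .$$

For $q>1$ and larger $\epsilon$, a gap of at most $O(\log n)$ remains.

For $q\le1$, Theorem 1 gives space $O(\epsilon^{-2}w\log(1/\delta))$, which matches Theorem 3 throughout its range. When $pq>0$, the gain of Theorem 1 over [18] is that the bound includes the seed.

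## 2 Preliminaries

**Stable variables.** For $0<p\le2$, write $x\sim S(p)$ if $\mathbf Ee^{\mathrm i\theta x}=e^{-|\theta|^p}$. For $0<q\le1$, write $\xi\sim S^+(q)$ if $\xi>0$ and $\mathbf Ee^{-s\xi}=e^{-s^q}$ for $s\ge0$. Both laws have tails that decay at least polynomially.

**Limited independence.** A family of $n^{O(1)}$ uniform, $k$-wise independent $b$-bit strings has a seed of $O(k(b+\log n))$ bits.

**Fact 1** ([9, Lemma 2.1]). *Let $Y_1,\dots,Y_m$ be $k$-wise independent, with values in the complex unit disk and total variance $v$. Then*
$$\Big|\mathbf E\prod_i Y_i-\prod_i\mathbf EY_i\Big|\le e^{O(k)}(v/\sqrt k)^{\Omega(k)}.$$

Hence for $\eta\le1/3$ there is $k(\eta)=O(\log^2(1/\eta))$ for which this difference is at most $\eta v/4$ whenever $v\le8\ln(1/\eta)$.

**Information.** We use the strong data processing inequality for the binary symmetric channel.

**Fact 2** ([1, 2]). *Let $x$ be uniform on $\{0,1\}^d$ and jointly distributed with $V$. Obtain $y$ by flipping each bit of $x$ with probability $\rho$, independently of everything else. Then $I(y;V)\le(1-2\rho)^2I(x;V)$.*

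If $Z_1,\dots,Z_m$ are independent, then conditioning on more of the other coordinates can only increase $I(Z_i;V)$. By the chain rule,

$$\sum_iI(Z_i;V)\le I(Z;V)\le\sum_iI(Z_i;V\mid Z_{-i}).\tag{1}$$

Finally, the information that a variable carries about a uniform bit is at most the total variation distance between its two conditional laws.

## 3 Estimating $F_{p,q}$ for $p\in[0,2]$, $q\in[0,1]$

In this section we construct a sketch, called a *probe*, that measures $1-e^{-zF_{p,q}}$ at several values of $z$. Such measurements are used in [14, 18], and the bilinear form of the sketch comes from [8]. We need a probe with a short seed that remains accurate when $zF_{p,q}$ is large.

### 3.1 Analysis under limited independence

Call $U$ *$(\alpha,\eta)$-stable of weight $f$* if
$$|\mathbf Ee^{\mathrm i\theta U}-e^{-\lambda}|\le\eta\lambda\quad\text{for all }\theta,\text{ where }\lambda=|\theta|^\alpha f.$$
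Call $U\in[0,\infty]$ *$\eta$-exponential of weight $f$* if
$$|\Pr\{U>z\}-e^{-\lambda}|\le\eta\lambda\quad\text{for all }z\ge0,\text{ where }\lambda=zf.$$

**Lemma 1.** *Let $\eta\le1/3$. Let $U_1,\dots,U_m$ be $k(\eta)$-wise independent, with weights summing to $f$. Put $T=\lceil\log(1/\eta)\rceil+1$, $c_t=2^{-t}$ for $t<T$, and $c_T=2^{1-T}$.*

*(a) If each $U_i$ is $(\alpha,\eta)$-stable and $V_1,\dots,V_T$ are independent copies of $\sum_iU_i$, then $\sum_tc_t^{1/\alpha}V_t$ is $(\alpha,4\eta)$-stable of weight $f$.*

*(b) If each $U_i$ is $\eta$-exponential, then $\min_iU_i$ is $4\eta$-exponential of weight $f$.*

*(c) Let $U$ have weight $f$, and let $\xi\sim S^+(q)$ be independent of $U$. If $U$ is $(p,\eta)$-stable, then $\xi^{1/p}U$ is $(pq,4\eta^q)$-stable of weight $f^q$. If $U$ is $\eta$-exponential, then $(U/\xi)^q$ is $4\eta^q$-exponential of weight $f^q$.*

*Proof.* Put $L=\ln(1/\eta)\ge1$. Let $Y_i=e^{\mathrm i\theta U_i}$ in (a) and $Y_i=1[U_i>z]$ in (b). Let $\lambda_i$ be the corresponding parameter, and $\lambda=\sum_i\lambda_i$. Then $\operatorname{Var}Y_i\le2|1-\mathbf EY_i|\le4\lambda_i$ and $|\prod_i\mathbf EY_i-e^{-\lambda}|\le\eta\lambda$. Fact 1 gives

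$$\Big|\mathbf E\prod_iY_i-e^{-\lambda}\Big|\le2\eta\lambda\qquad\text{if }\lambda\le2L.\tag{2}$$

(a) The characteristic function is a product of $T$ factors with parameters $c_t\lambda$, and $\sum_tc_t=1$.

- If $\lambda\le2L$, apply (2) to every factor.
- If $2L<\lambda\le1/\eta$, some $c_t\lambda$ lies in $[L,2L]$. That factor has modulus at most $\eta+2\eta\lambda$. Since $e^{-\lambda}\le\eta$, the error is at most $4\eta\lambda$.
- If $\lambda>1/\eta$, the error is at most $2\le2\eta\lambda$.

(b) For $\lambda\le2L$ use (2). For larger $\lambda$, monotonicity and (2) at parameter $L$ bound the probability by $\eta+2\eta L$. The error is again at most $4\eta\lambda$.

(c) Put $a=|\theta|^pf$ in the first case and $a=z^{1/q}f$ in the second. Given $\xi$, the characteristic function or tail probability is within $\min(2,\eta a\xi)\le4(1-e^{-\eta a\xi})$ of $e^{-a\xi}$. Its expectation is therefore within $4(\eta a)^q$ of $e^{-a^q}$. ∎

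### 3.2 The probe and the estimator

**Lemma 2.** *Let $p\in[0,2]$, $q\in[0,1]$, $F=F_{p,q}(A)$ and $n^{-O(1)}\le\eta\le1/3$. Fix $O(\log n)$ values $z\in[n^{-O(1)},n^{O(1)}]$. There is a sketch that returns, for each of them, a number $W(z)\ge0$ with*

$$|\mathbf EW(z)-(1-e^{-zF})|\le\eta zF,\qquad \mathbf EW(z)^2\le3\,\mathbf EW(z)\le6\min(1,zF).$$

*Its seed has $O(\log^6(1/\eta)\log n)$ bits. The size of its counters depends only on the seed and has expectation $O(w)$.*

*Proof.* We first use exact real variates and treat precision at the end.

*The case $pq>0$.* For each column $j$, apply Lemma 1(a) to the variables $A_{i,j}x_{i,j}$, where the $x_{i,j}\sim S(p)$ have limited independence. Multiply the result by $\xi_j^{1/p}$, where $\xi_j\sim S^+(q)$. Give the columns' seeds limited independence and apply Lemma 1(a) again, across columns.

Start with accuracy $\Theta(\eta^{1/q})$. By parts (a) and (c), we obtain a linear form $X$ in $A$ that is $(pq,\eta)$-stable of weight $F$. Each use of (a) multiplies the seed length by $O(\log^3(1/\eta))$. Store $X$ and return $W(z)=1-\cos(z^{1/(pq)}X)\in[0,2]$.

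*The boundary cases $pq=0$.* Give position $(i,j)$ the key $(e_{i,j}/\xi_j)^q$ if $p=0<q$, and the key $e_j$ if $q=0$. The $e$'s are standard exponentials, with limited independence arranged as above. By Lemma 1(b) and (c), we can make the least key of a nonzero entry $(\eta/2)$-exponential of weight $F$. It remains to test whether the vector $a$ of entries with key at most $z$ is nonzero.

We use fingerprints modulo a small random prime, as in [15]. Number the positions $g=0,\dots,n^2-1$. Choose $P$ uniformly among the first $\lceil16\log 2M\rceil$ primes above 16. Choose $u,v$ uniformly in the smallest extension field of $\mathbb F_P$ with at least $16n^2$ elements. Store
$$\sum_ga_g\operatorname{Tr}(vu^g)\in\mathbb F_P .$$

Suppose $a\ne0$. The fingerprint can vanish in three ways: $P$ divides every entry, $u$ is a root of the resulting nonzero polynomial, or the trace of a uniform field element is zero. Each has probability at most $1/16$. So the fingerprint vanishes with probability at most $1/4$, allowing for rounding when these choices are made from bits. It takes $O(\log\log n)$ bits for each $z$, and all $z$ share one seed of $O(\log n)$ bits.

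To reduce the bias cheaply, we use random truncation, as in [19]. Let $r_0=\lceil\log(4/\eta)\rceil$. Draw $r\le r_0$ with $\Pr\{r\ge t\}=2^{1-t}$ for $1\le t\le r_0$, and keep $r$ independent fingerprints. Return $W(z)=2^{t-1}$ if the first nonzero fingerprint has index $t$, and return 0 if there is none.

Condition on the keys. If $a=0$, then $W=0$. Otherwise,
$$1-4^{-r_0}\le\mathbf EW\le1,\qquad \mathbf EW^2\le\sum_{t\ge1}2^{t-1}4^{1-t}=2.$$
This gives the moment bounds. Since $\mathbf Er\le2$, the expected size is $O(w)$.

*Precision.* Generate each variate by applying its quantile function to a uniform number. The seed supplies the first $b=O(\log n)$ bits of that number. Appending independent random digits gives the exact variates analysed above.

Outside an event of any prescribed inverse polynomial probability, all variates are polynomially bounded. In that range a quantile function, being monotone, varies by more than $2^{-b/2}$ on only $n^{O(1)}2^{b/2}$ of the $2^b$ dyadic intervals. Also, the exponential density is bounded. So for any constant $C$, we can round and clip to $O(\log n)$ bits such that, except with probability $n^{-C}$, $X$ changes by at most $n^{-C}$ and no comparison of a key with a value $z$ changes.

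If $A\ne0$, then $F\ge1$, so for large $C$ this changes $\mathbf EW(z)$ by at most $\eta zF/2$. Halving $\eta$ in advance absorbs the change. If $A=0$, then $W=0$. The inequalities $\mathbf EW^2\le3\mathbf EW\le6$ are unaffected. ∎

**Theorem 1.** *For every $p\in[0,2]$ and $q\in[0,1]$, there is an $(\epsilon,\delta)$-estimator for $F_{p,q}$ that uses $O(\epsilon^{-2}w\log(1/\delta))$ bits.*

*Proof.* Let $\eta=\epsilon/100$. Let $z$ range over the powers of two in $[1/F_{\max},2]$, where $F_{\max}=n^{O(1)}$ bounds $F$. Average $s=\lceil2400/\eta^2\rceil$ probes with pairwise independent seeds, obtaining $\bar W(z)$. Find the least $z^*$ with $\bar W(z^*)\ge1/2$, and return $-\ln(1-\bar W(z^*))/z^*$. Return 0 if this is undefined.

Suppose $F\ge1$. The values $zF\le2$ on the grid sum to at most 4. By Chebyshev's inequality and a union bound, with probability at least $1-24/(s\eta^2)\ge0.99$,
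$$|\bar W(z)-(1-e^{-zF})|\le3\eta\qquad\text{whenever }zF\le2 .$$
Some grid point has $1<zF\le2$. It follows that $1/2\le z^*F\le2$, and that the relative error is at most $50\eta$.

The seed has $O(\log^6(1/\eta)\log n)=O(\epsilon^{-2}\log n)$ bits. Abort if the counters would exceed 100 times their expected size. Take the median of $O(\log(1/\delta))$ independent runs. ∎

## 4 Estimating $F_{p,q}$ for $p\in[0,2]$, $q>1$

The algorithm of [8] combines hierarchical sampling with hash tables in which every bucket holds $\Theta(\epsilon^{-2})$ sketches. Our buckets hold $O(1)$ sketches, which are noisy but almost unbiased. From Ganguly's algorithm for vectors [7] we borrow the Taylor polynomial estimator, geometrically varying table sizes, and the discarding of tables in which heavy items collide.

Unlike a coordinate of a vector, $f_j$ cannot be read accurately even from a bucket that contains column $j$ alone. We therefore balance the number of tables against the sampling rate, separately at each scale.

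### 4.1 The EstPow data structure

The basic component is a *cell*, a variant of Li's geometric mean estimator [16] that also covers $p=0$. The *mass* of a set of columns is the sum of their $f_j$.

**Lemma 3.** *There is a sketch with a seed of $\log^{O(1)}n$ bits and expected size $O(w)$ that, applied to columns of mass $f$, returns $Y\ge0$ with $\mathbf EY\in(1\pm n^{-2})f$ and $\mathbf EY^2=O(f^2)$.*

*Proof.* Let $u$ be uniform on a dyadic grid in $[0,1)$ of mesh $\Theta(n^{-3})$. Use a probe for $F_{p,1}$ with $\eta=n^{-9}$ at the points $z_m=2^{m+u}$, $|m|\le C\log n$. Put
$$G=\sum_mz_m^{-1/3}W(z_m).$$

We may assume $f\ge1$. Replacing $\mathbf EW(z)$ by $1-e^{-zf}$ changes $\mathbf EG$ by at most
$$\sum_mz_m^{-1/3}\min(2,\eta z_mf)=O(n^{-3}f^{1/3}).$$
For large $C$, extending the sum to all integers $m$ costs no more. Averaging over $u$ gives a Riemann sum for
$$\int_{\mathbb R}2^{-t/3}(1-e^{-2^tf})\,dt=c_0f^{1/3},$$
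where $c_0>0$ is absolute. The integrand has bounded logarithmic derivative, so $\mathbf EG=(1\pm O(n^{-3}))c_0f^{1/3}$.

For each $u$, Minkowski's inequality gives
$$\|G\|_2\le\sum_mz_m^{-1/3}\sqrt{6\min(1,z_mf)}=O(f^{1/3}).$$
Return the product of three independent copies of $G/c_0$. ∎

The structure $\mathrm{EstPow}(B,R)$ processes the updates to a set $S$ of columns. It consists of independent hash tables with $B$ buckets each. Hash functions are 4-wise independent, and the cells of a table have pairwise independent seeds. After the stream, the structure is queried with a threshold $T>0$. In this subsection we assume

$$\sum_{j\in S}f_j\le BT/1000.\tag{3}$$

**Detection.** There are $O(\log n)$ detection tables, each with a large constant number of cells per bucket. Let $\tilde f_j$ be the median, over these tables, of the average of the cells in the bucket of $j$. This is essentially the EstFreq structure of [8] at constant accuracy. Put $J=\{j\in S:\tilde f_j\ge T\}$.

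**Lemma 4.** *With probability at least $1-n^{-2}$, the following hold.*

1. *$J$ contains every $j\in S$ with $f_j\ge2T$.*
2. *Every $j\in J$ satisfies $|f_j/\tilde f_j-1|\le1/32$.*
3. *$|J|\le B/500$.*

*Proof.* In one table, the other columns in the bucket of $j$ have mass at most $8T/1000$ with probability at least $7/8$. The cell average is within a factor $1\pm1/400$ of the bucket's mass with probability at least $7/8$. Taking medians gives $|\tilde f_j-f_j|\le(f_j+T)/100$ for all $j\in S$, with probability $1-n^{-2}$. This implies the first two claims. The third follows from (3), since $f_j\ge T/2$ on $J$. ∎

**Estimation.** Let $k=\lceil\log n\rceil$, and let $r$ be a large constant. There are $2r(R+k)$ estimation tables. Each has a hash function $h$ and 4-wise independent signs $s(j)$. A bucket has one cell for each sign, and column $j$ goes to cell $(h(j),s(j))$. The table's reading for $j$ is
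$$D_j=Y_{h(j),s(j)}-Y_{h(j),-s(j)}.$$

A table is *clean* for $j\in J$ if no other member of $J$ shares its bucket. From the clean tables, taken in order, form disjoint groups of sizes $r_v=r\lceil R2^{-v}\rceil$ for $v=1,\dots,k$. This needs at most $r(R+k)$ tables. Let $\bar D_v$ be the average reading in group $v$, and define

$$\Delta_v=\bar D_v/\tilde f_j-1,\qquad \hat g_j=\tilde f_j^{\,q}\sum_{t=0}^k\binom qt\prod_{v=1}^t\Delta_v .$$

If there are too few clean tables, put $\hat g_j=0$.

**Lemma 5.** *Fix detection tables for which the conclusions of Lemma 4 hold. There are random variables $a_j,b_j$ such that, with probability at least $1-n^{-2}$, we have $\hat g_j=f_j^q+a_j+b_j$ for all $j\in J$. The $a_j$ have mean zero and are pairwise uncorrelated, and*
$$\mathbf Ea_j^2=O(f_j^{2q}/R),\qquad\mathbf E|b_j|=O(n^{-2}f_j^q).$$

*Proof.* A table fails to be clean for $j$ with probability at most $1/500$. So $j$ has too few clean tables with probability at most $(4/500)^{r(R+k)}\le n^{-3}$. In that case set $a_j=b_j=0$.

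For the analysis, rescale each cell output $Y$ to a variable $Y^*$ whose mean, given the hashes and signs, is exactly the mass of the cell. Then $|Y-Y^*|\le n^{-2}Y^*$. Stars denote quantities computed from the $Y^*$. Put $x=f_j/\tilde f_j-1$ and
$$g_j=\tilde f_j^{\,q}\sum_{t\le k}\binom qtx^t,\qquad a_j=\hat g_j^*-g_j,\qquad b_j=(\hat g_j-\hat g_j^*)+(g_j-f_j^q).$$

*Means and covariances.* Condition on all hash functions. In one table,
$$\mathbf E[D_j^*\mid h,s]=f_j+s(j)\sum_{j'\ne j,\ h(j')=h(j)}s(j')f_{j'},$$
so $\mathbf E[D_j^*\mid h]=f_j$. If $h(j)\ne h(j')$, then pairwise independence of the cells and 4-wise independence of the signs give $\mathbf E[D_j^*D_{j'}^*\mid h]=f_jf_{j'}$.

Each monomial of $\hat g_j^*$ uses a table at most once. A table used by both $j$ and $j'$ separates them, because it is clean. Independence of the tables now gives $\mathbf Ea_j=0$ and $\mathbf Ea_ja_{j'}=0$.

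*Variance.* Fix $j$, and condition only on which tables are clean for $j$. The tables remain independent. Let $m$ be the mass of the columns of $S\setminus J$ in the bucket of $j$. Each such column has mass below $2T$, so without the conditioning, (3) gives
$$\mathbf Em^2\le2T\cdot T/1000+(T/1000)^2 .$$
Conditioning on cleanliness at most doubles this. As $T\le2f_j$, both cells of the bucket have second moment $O(f_j^2)$. For large $r$ we obtain
$$\mathbf E\Delta_v^*=x,\qquad\operatorname{Var}\Delta_v^*\le\min(1,2^v/R)/100,\qquad\|\Delta_v^*\|_2\le1/4 .$$
Replacing one factor at a time, and using independence of the groups,
$$\Big\|\prod_{v\le t}\Delta_v^*-x^t\Big\|_2\le4^{1-t}\sum_{v\le t}\sqrt{2^v/R}=O(2^{-t}/\sqrt R).$$
The coefficients $\binom qt$ are bounded, so $\|a_j\|_2=O(f_j^q/\sqrt R)$.

*Bias.* We have $\|\Delta_v-\Delta_v^*\|_2=O(n^{-2})$ and $\|\Delta_v\|_2\le1/3$. The same replacement argument gives $\|\hat g_j-\hat g_j^*\|_2=O(n^{-2}f_j^q)$. Finally, $|x|\le1/32$ gives $|g_j-f_j^q|=O(32^{-k}f_j^q)$. ∎

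### 4.2 Estimating $F_{p,q}$

Write $F=F_{p,q}(A)$. Let $K=C_2/\epsilon^2$, $L=\lceil3\log n\rceil$ and $\beta=(1+1/q)/2$. Here and below, $C_1$ and $C_2$ are large constants. Level $l=0,\dots,L$ has parameters

$$\sigma_l=\min(1,K2^{-lq}),\qquad R_l=\lceil K2^{-lq}\rceil,\qquad B_l=\max(1,C_1N2^l\sigma_l^\beta),$$

with $\sigma_l$ and $B_l$ rounded up to powers of two. Thus $\sigma_lR_l\ge K2^{-lq}$.

Let $S_0=[n]$. Obtain $S_l$ from $S_{l-1}$ by keeping each column with probability $\sigma_l/\sigma_{l-1}$, using fresh pairwise independent coins.

> **Algorithm HybridEst.**
>
> 1. During the stream, maintain $\mathrm{EstPow}(B_l,R_l)$ on $S_l$ for each $l$. Also compute a $(1/2,0.01)$-estimate $\hat F_1$ of $F_{p,1}$ by Theorem 1.
> 2. Return 0 if $\hat F_1=0$. Otherwise query level $l$ with $T_l=2^{-l}\hat F_1/N$, obtaining $J_l$ and estimates $\hat g_{j,l}$.
> 3. Put $H_l=J_l\setminus\bigcup_{l'<l}J_{l'}$. Return $\hat F=\sum_l\sigma_l^{-1}\sum_{j\in H_l}\hat g_{j,l}$.

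Assume $A\ne0$, and condition on an accurate value of $\hat F_1$. Hölder's inequality gives $F_{p,1}\le NF^{1/q}$, so

$$F_{p,1}\le2NT_0,\qquad T_l^q\le2^q\,2^{-lq}F.\tag{4}$$

Let GoodEst be the event that (3) and the conclusions of Lemma 4 hold at every level. Define the idealized estimator
$$\bar F=\sum_l\sigma_l^{-1}\sum_{j\in H_l}f_j^q.$$

**Lemma 6.** *With probability at least $0.95$, GoodEst holds and $|\bar F-F|\le\epsilon F/2$.*

*Proof.* The expected mass of $S_l$ is $\sigma_lF_{p,1}$, whereas $B_lT_l\ge C_1\sigma_l^\beta F_{p,1}/2$. So (3) always holds if $\sigma_l=1$. Otherwise it fails with probability at most $2000\sigma_l^{1-\beta}/C_1$. These probabilities decrease geometrically. Together with Lemma 4, this gives $\Pr\{\text{GoodEst}\}\ge0.98$.

Let $\ell_j$ be the first level with $f_j\ge2T_l$. If there is none, call $j$ *tiny* and put $\ell_j=L$. Let $\lambda_j$ be the smaller of $\ell_j$ and the first level with $j\in J_l$. Define
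$$Z_j=f_j^q\,1[j\in S_{\lambda_j}]/\sigma_{\lambda_j}.$$
On GoodEst, a column that is not tiny contributes exactly $Z_j$ to $\bar F$. A tiny column contributes between 0 and $Z_j$.

Reveal the samples and detection tables one level at a time. Each process $1[j\in S_l]/\sigma_l$ is a martingale, and $\lambda_j$ is a stopping time. The increments of distinct columns are conditionally uncorrelated, and stopping preserves this. Hence $\mathbf EZ_j=f_j^q$, and the $Z_j$ are uncorrelated. This view of the levels is close to the recursive sketches of [5].

If $\sigma_{\ell_j}=1$, then $Z_j$ is constant. Otherwise $f_j<4T_{\ell_j}$, and (4) gives
$$\operatorname{Var}Z_j\le f_j^{2q}/\sigma_{\ell_j}=O(f_j^qF/K).$$
So $\operatorname{Var}\sum_jZ_j=O(F^2/K)$. The $Z_j$ of the tiny columns have total expectation at most $n(2T_L)^q=O(F/n^2)$. Chebyshev's and Markov's inequalities finish the proof. ∎

**Theorem 2.** *For every $p\in[0,2]$ and $q>1$, there is an $(\epsilon,\delta)$-estimator for $F_{p,q}$ whose space in bits is*
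$$O\big(n^{1-1/q}(\epsilon^{-2}+\epsilon^{-2/q}\log n)\,w\log(1/\delta)\big).$$

*Proof.* Fix samples and detection tables as in Lemma 6. If $j\in H_l$ with $l\ge1$, then $j\in S_{l-1}\setminus J_{l-1}$, so $f_j<4T_l$. By (4),
$$f_j^q/(\sigma_lR_l)=O(F/K).$$
This also holds for $l=0$, because $f_j^q\le F$.

Apply Lemma 5 at each level. The estimation tables of different levels are independent. Thus the terms $a_j$ contribute to $\hat F-\bar F$ a variable with mean zero and variance
$$O\Big(\sum_l\sum_{j\in H_l}\frac{f_j^{2q}}{\sigma_l^2R_l}\Big)=O(F\bar F/K)=O(F^2/K).$$
The terms $b_j$ contribute $O(F/n^2)$ in expected absolute value. For large $C_2$, the algorithm therefore has error at most $\epsilon F$ with overall probability at least $0.9$.

It remains to count space. Since $q\beta>1$, the numbers $2^l\sigma_l^\beta$ grow geometrically up to $O(K^{1/q})$ and then decay geometrically. Hence $\sum_lB_l=O(NK^{1/q})$. Also,
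$$\sum_lB_lK2^{-lq}=O\Big(NK\sum_l2^{-l(q-1)}\Big)=O(NK).$$
The number of cells is therefore
$$O\Big(\sum_lB_l(R_l+\log n)\Big)=O(NK+NK^{1/q}\log n).$$

Each cell has expected size $O(w)$. Abort if their total size would exceed 100 times its expectation. There are $O(K+\log^2n)$ tables, so all seeds together take $K\log^{O(1)}n=O(NK)$ bits. Take the median of $O(\log(1/\delta))$ independent runs. ∎

## 5 Lower bounds

Fix $\gamma>0$ and a sufficiently small constant $\epsilon_0$. Assume $n^{-1/2+\gamma}\le\epsilon\le\epsilon_0$ and $1/n\le\delta\le1/4$. Consider an $(\epsilon,\delta)$-estimator with $s$ bits of memory.

If $q>1$, we use $\nu=n$ columns. If $q\le1$, we use $\nu=1$ column, store it as the first row of $A$, and read $q$ as 1 in the formulas below. In each construction, either the entries lie in $\{0,\pm1\}$ or one of the original exponents is zero. So the quantity being estimated is $F=\sum_{j\le\nu}f_j^q$, where $f_j$ counts the nonzero entries of column $j$. Put

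$$\rho=\tfrac12\nu^{-1/q},\qquad d=\lceil20(\nu^{1/q}+\epsilon^{-2})\ln n\rceil,\qquad\Lambda=\lfloor\log(n/d)\rfloor.$$

Then $\rho\nu=N/2$ and $\Lambda=\Omega(\log n)$.

Form disjoint blocks of rows, where block $l=1,\dots,\Lambda$ has $d_l=2^{l-1}d$ rows. All other rows stay zero. A *piece* is the part of one column within one block, so there are $\nu\Lambda$ pieces. Geometrically growing blocks are a standard device [14]. The use of Fact 2 for distance estimation follows [10].

### 5.1 The information needed about one piece

**Lemma 7.** *Let $\mathcal C$ be a piece in block $l$, and let $x$ be uniform on $\{0,1\}^{\mathcal C}$ and jointly distributed with $V$. For $0\le b\le1/4$, obtain $y_b$ from $x$ by independent flips with probability $1/2-b$. Fix $\pi_0\in[1/2,3/4]$ and $\kappa\in[1/2,1]$.*

*Suppose that one procedure, for every $b$, computes from $(V,y_b)$ the estimator's output on a random stream that is independent of the estimator's coins. Suppose that the final entries are nonzero independently, with probability*

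- *$0$ in blocks above $l$,*
- *$\pi_0-\kappa b$ in $\mathcal C$, and*
- *$\rho$ in the rest of blocks $1,\dots,l$.*

*Then $I(x;V)=\Omega(\epsilon^{-2}\log(1/\delta))$.*

*Proof.* Blocks $1,\dots,l$ have fewer than $2d_l$ rows. By Chernoff's bound, every column that does not contain $\mathcal C$ has $f_j\le4\rho d_l$, except with total probability $n^{-5}$. Truncated at this value, the terms $(f_j/d_l)^q$ are independent and lie in $[0,2^q/n]$. By Hoeffding's inequality, their sum is within $\epsilon$ of a number $G\le2^q$, except with probability $e^{-\Omega(\epsilon^2n)}$. The number $G$ does not depend on $b$, and is 0 if $\nu=1$.

For the column containing $\mathcal C$, the mean of $f_j/d_l$ is $\mu-\kappa b$ for some fixed $\mu\in[1/2,5/4]$. The deviation exceeds $\epsilon$ with probability at most $2e^{-\epsilon^2d_l}$. Thus, with probability $1-O(n^{-5})$,
$$F/d_l^q=G+(\mu-\kappa b)^q\pm O(\epsilon).$$

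Take $b=C\epsilon$ for a large constant $C$. The estimator then distinguishes $(V,y_b)$ from $(V,y_0)$, with error at most $1.1\delta$ in each case. So the relative entropy between their laws is $\Omega(\log(1/\delta))$. Since $y_0$ is uniform and independent of $V$, this relative entropy equals $I(y_b;V)$. By Fact 2, it is at most $4b^2I(x;V)$. ∎

**Lemma 8.** *Even for $M=1$, we have $s=\Omega(N\epsilon^{-2}\log(1/\delta)\log n)$.*

*Proof.* Fill the blocks with uniform bits $X$, and obtain $Y$ by flipping each bit with probability $\rho$. Let $\Pi$ consist of the estimator's coins and its state after $X$ is inserted. Superscripts denote blocks and subscripts denote columns. By the chain rule and (1),
$$s\ge I(X;\Pi\mid Y)\ge\sum_{l,j}I(X_j^l;\Pi\mid Y,X^{>l}).$$

Choose a piece $(l,j)$ whose term is at most $s/(\nu\Lambda)$. Put $x=X_j^l$ and $y=Y_j^l$. Let $V$ consist of $\Pi$, $X^{>l}$ and all of $Y$ except $y$. The last two are independent of $(x,y)$, so the chosen term equals $I(x;V\mid y)$. Moreover, $V$ and $y$ are independent given $x$. Fact 2 gives
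$$\frac{s}{\nu\Lambda}\ge I(x;V\mid y)=I(x;V)-I(y;V)\ge2\rho\,I(x;V).$$

Given $(V,y_b)$, continue the stream as follows. Subtract $X$ in the blocks above $l$. Subtract $y_b$ in the chosen piece, and subtract $Y$ in the rest of blocks $1,\dots,l$. Lemma 7 applies with $\pi_0=1/2$ and $\kappa=1$. Now use $s\ge N\Lambda\,I(x;V)$. ∎

### 5.2 The case $pq=0$

To gain the factor $\log\log n$, we divide the stream into many segments. Sums over many players are used for this purpose in [20], and cancelling a sum of random segments is a device of [11]. Put
$$m=\lfloor\sqrt{\log n}\rfloor,\qquad Q=m!=n^{o(1)},\qquad k=\lceil\log^3n\rceil,\qquad D=n^2.$$
The *deficiency* of a random variable on $\{1,\dots,D\}$ is $\log D$ minus its entropy.

**Lemma 9.** *Let $Z$ be the sum of $k$ independent variables on $\{1,\dots,D\}$ whose average deficiency is at most $\frac1{16}\log m$. Then $Z$ and $Z+Q$ are within total variation distance $n^{-3/2}$.*

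*Proof.* Call a law on $\{1,\dots,D\}$ *flat* if all its atoms are at most $\sqrt m/D$.

At least $k/2$ summands have deficiency at most $\frac18\log m$. Let $P$ be the law of one of them. Under $P$, the negative part of $\log(DP(u))$ has mean at most 1. Markov's inequality for the positive part shows that $DP(u)\le4m^{1/4}$ with probability at least $1/2$. So, for large $n$, $P$ is an equal mixture of a flat law and another law.

Except with probability $e^{-\Omega(k)}$, at least $k/8$ summands use their flat component. Adding independent variables cannot increase total variation distance. It therefore suffices to treat a sum of $\lceil k/8\rceil$ flat variables.

Write $\|\cdot\|$ for the distance to the nearest integer, and suppose $\|Q\theta\|\ge Q/D$. We claim that an arc of length $1/m$ in $\mathbb R/\mathbb Z$ contains $u\theta$ for at most $6D/m$ values $u\in\{1,\dots,D\}$.

This is clear if all such values are more than $m$ apart. Otherwise some $1\le a\le m$ has $\alpha=\|a\theta\|\le1/m$. Since $a$ divides $Q$, we also have $\alpha\ge a/D$. Along a residue class modulo $a$, the point $u\theta$ moves in steps of length $\alpha$. It passes through the arc at most $\alpha D/a+2\le3\alpha D/a$ times, with at most $2/(m\alpha)$ points per passage. Summing over the $a$ classes proves the claim.

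Thus a flat law gives each such arc probability at most $6/\sqrt m\le1/2$. Centre the arc at the phase of the law's Fourier coefficient at $\theta$. This bounds the modulus of the coefficient by
$$1-\tfrac12(1-\cos(\pi/m))\le1-m^{-2}.$$
For the remaining $\theta$, we have $|1-e^{2\pi\mathrm iQ\theta}|\le2\pi Q/D$.

Let $\phi$ be the difference between the mass function of the sum and its shift by $Q$. Apply Parseval's identity, using the $\ell_2$ norm of one flat law and the pointwise bounds for the others:
$$\|\phi\|_2\le\max\{2(1-m^{-2})^{k/8-1},\ 2\pi Q/D\}\cdot(\sqrt m/D)^{1/2}.$$
The support of $\phi$ has at most $2kD$ points. By Cauchy–Schwarz, $\|\phi\|_1\le n^{-2+o(1)}$. ∎

**Lemma 10.** *If $pq=0$ and $M\ge n^3$, then $s=\Omega(N\epsilon^{-2}\log(1/\delta)\log n\log\log n)$.*

*Proof.* Insert $k$ matrices $X_1,\dots,X_k$ whose entries in the blocks are independent and uniform on $\{1,\dots,D\}$. Let $Z$ be their sum. Let $\Pi_t$ be the state after $X_t$, and let $\Pi$ consist of the coins and all these states.

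Independently, form a set $\mathcal E$ by including each position with probability $\rho$. Let $O_l$ be the set of positions that lie above block $l$ or outside $\mathcal E$. For a position $g$ in block $l$, let $\mathcal G_g$ consist of $\Pi$, the set $\mathcal E\setminus\{g\}$, and the entries of all $X_t$ on $O_l\setminus\{g\}$.

Fixing $\Pi$ constrains each $X_t$ separately, through the coins, $\Pi_{t-1}$ and $\Pi_t$. Hence $X_{1,g},\dots,X_{k,g}$ are independent given $\mathcal G_g$. Let $\chi_{t,g}$ be their conditional deficiencies, with average $\bar\chi_g$. Write $\Gamma_t$ for the coins together with $\Pi_{t-1}$. Then
$$\mathbf E\chi_{t,g}=I\big(X_{t,g};\Pi_t\mid\Gamma_t,\ \mathcal E\setminus\{g\},\ X_t|_{O_l\setminus\{g\}}\big).$$

Expand $I(X_t|_{\mathcal E};\Pi_t\mid\Gamma_t,\mathcal E,X_t|_{\mathcal E^c})\le s$ by the chain rule, taking higher blocks first. Position $g$ contributes a term with probability $\rho$, independently of $\mathcal E\setminus\{g\}$. That term conditions on a superset of the entries in $O_l\setminus\{g\}$, so it is at least $\mathbf E\chi_{t,g}$ on average. Therefore $\sum_g\mathbf E\bar\chi_g\le s/\rho$. Some piece $\mathcal C$, say in block $l$, satisfies

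$$\sum_{g\in\mathcal C}\mathbf E\bar\chi_g\le\frac{s}{\rho\nu\Lambda}=\frac{2s}{N\Lambda}.\tag{5}$$

Let $x\in\{0,1\}^{\mathcal C}$ be uniform and independent of everything so far. Define
$$V=\big(\Pi,\ \mathcal E,\ (Z_g)_{g\in O_l\setminus\mathcal C},\ (Z_g-Qx_g)_{g\in\mathcal C\setminus\mathcal E}\big).$$

Given $(V,y_b)$, subtract $Z_g$ on $O_l\setminus\mathcal C$, and subtract $Z_g-Qx_g+Qy_{b,g}$ on $\mathcal C\setminus\mathcal E$. The positions of $\mathcal E$ in blocks up to $l$ remain positive. Those of $\mathcal C\setminus\mathcal E$ hold $Q(x_g-y_{b,g})$, and all others are zero. Every number involved is at most $kD+Q\le n^3$ in absolute value. So Lemma 7 applies, with $\pi_0=(1+\rho)/2$ and $\kappa=1-\rho$.

It remains to bound $I(x;V)$ from above. For $g\in\mathcal C$, the variable $V$ is a function of $\mathcal G_g$, $Z_g-Qx_g$, $x_{-g}$ and $1[g\in\mathcal E]$. The last two are independent of $(\mathcal G_g,Z_g,x_g)$. By Lemma 9,
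$$I(x_g;V\mid x_{-g})\le I(x_g;Z_g-Qx_g\mid\mathcal G_g)\le\Pr\{\bar\chi_g>\tfrac1{16}\log m\}+n^{-3/2}.$$
Now (1), Markov's inequality and (5) give
$$I(x;V)\le\frac{32s}{N\Lambda\log m}+n^{-1/2}.$$
Since $\log m=\Omega(\log\log n)$, comparison with Lemma 7 proves the claim. ∎

Lemmas 8 and 10, together with Theorems 1 and 2, give the final result.

**Theorem 3.** *Fix $p\in[0,2]$, $q\ge0$ and $\gamma>0$. There is $\epsilon_0>0$ for which the following holds. Let $n^{-1/2+\gamma}\le\epsilon\le\epsilon_0$, $1/n\le\delta\le1/4$ and $1\le M\le n^{O(1)}$, with $M\ge n^3$ if $pq=0$. Then every $(\epsilon,\delta)$-estimator for $F_{p,q}$ uses*
$$\Omega\big(N\epsilon^{-2}w\log(1/\delta)\big)$$
*bits. This is tight up to a constant factor if $q\le1$, and also if $q>1$ and $\epsilon\le(\log n)^{-q/(2q-2)}$.*

For $q>1$ and larger $\epsilon$, our bounds differ by a factor $O(\epsilon^{2-2/q}\log n)$. When $p=2$ and $\epsilon$ is constant, real linear sketches need $\Omega(N\log n)$ counters [4], which is the number that Theorem 2 uses. We do not settle whether this extra logarithm is needed for $p<2$.
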